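# Survival of Slow-to-fast Synapses and Resonant Locking of Two Phase Oscillators by Spike-timing-dependent Plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Averaged theories of spike-timing-dependent plasticity (STDP) predict that the synapse from a slow phase oscillator to a fast one is pruned. They set resonant frequency ratios aside. We ask whether resonance can really be avoided by a choice of the natural frequencies. We analyze two noiseless, sinusoidally coupled oscillators under additive nearest-neighbor STDP, applied spike by spike. The ratio of potentiation to depression is $1-\delta$, and the learning rate is taken sufficiently small for each $\delta>0$. If the presynaptic oscillator is a slower pacemaker, the synapse can settle at intermediate weights that lock the firing rates in a rational ratio. For almost every ratio of the natural frequencies, the number of these stable weights is asymptotic to $C\ln(1/\delta)$ as $\delta\to0$, with an explicit $C$. For close natural frequencies and all but countably many $\delta$, these states remain stable when a plastic reverse synapse is added, and the fast-to-slow synapse is the one that is suppressed. For a faster pacemaker, in an explicit parameter range and with an exponential window shifted to vanish at one period, almost every trajectory ends in entrainment or disconnection.

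Keywords: spike-timing-dependent plasticity, pacemaker, resonance, multistability, Diophantine approximation

## 1 Introduction

Under asymmetric STDP, a synapse undergoes long-term potentiation (LTP) if the presynaptic spike comes first and long-term depression (LTD) if it comes second (Markram et al., 1997; Bi and Poo, 1998). Additive updates tend to drive weights to their bounds (Song et al., 2000). For oscillating neurons, the natural frequencies appear to decide which bound is reached. Masuda and Kori (2007) averaged the updates for two phase oscillators. They found that a fast-to-slow synapse grows if it starts above a threshold $g_{c\text{-}stdp}$, whereas a slow-to-fast synapse always disappears. This explains the feedforward networks rooted at a fast neuron that were seen in their simulations and in those of Takahashi et al. (2009).

Masuda and Kori pointed out that the averaging fails at resonance, and they chose the natural frequencies 9.1 and 8.1 to stay away from it. Takahashi et al. suppressed resonance by adding noise. Resonance is absent by construction when STDP is replaced by a continuously acting function of the phase difference (Maistrenko et al., 2007).

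We ask whether the choice of natural frequencies suffices. The actual frequency depends on the weight, so a changing weight sweeps the frequency ratio through infinitely many rational numbers. On the other hand, frozen sinusoidal coupling locks only at 1:1, so any other locking must be created by plasticity itself.

The answer depends on which oscillator is faster. Let a pacemaker of frequency $\Omega$ drive an oscillator of natural frequency $\omega>\Omega$. Let the learning window be exponential, with time constant $\tau$ and amplitudes $A^+<A^-$. We prove that, without noise and in the limit of slow learning, the number of stable intermediate weights satisfies

$$N\sim 3\left(1+\frac1{\Omega^2\tau^2}\right)^2\frac{\omega-\Omega}{\Omega}\,\ln\frac1{1-A^+/A^-}\qquad (A^+/A^-\to1)\tag{1}$$

for Lebesgue-almost every $\omega/\Omega$. The averaged theory gives $N=0$. For a fast pacemaker, in a parameter range containing that of Masuda and Kori and with their window lowered by a small constant, the averaged prediction holds for almost every initial state.

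The closest earlier result is due to Ratas and Pyragas (2022), who found a surviving slow-to-fast synapse between pulse-coupled quadratic integrate-and-fire neurons. Their $n{:}1$ modes already have Arnold tongues when the synapses are frozen. Here there are no such tongues, and arbitrarily many ratios coexist for one pair of natural frequencies.

We define the model in section 2 and collect three tools in section 3. Sections 4, 5, and 6 treat a slow pacemaker, two mutually coupled oscillators, and a fast pacemaker. Each derivation ends with the theorem that it proves.

## 2 Model

We rescale time so that $\Omega=1$. The phases obey

$$\dot\phi_0=1,\qquad \dot\phi_1=\omega+g\sin(\phi_0-\phi_1),$$

and a neuron fires when its phase crosses a multiple of $2\pi$. We take $\phi_0=t$. The difference $\psi=\phi_0-\phi_1$ satisfies

$$\dot\psi=v(\psi)\equiv\Delta-g\sin\psi,\qquad \Delta=1-\omega\ne0 .$$

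We write $g_c=|\Delta|$ and $u=g/g_c$. The weight is clipped to $[0,g_{max}]$ after each update, where $g_c<g_{max}<\omega$. Thus $\dot\phi_1=1-v$ is always positive.

The learning window is a smooth function $w\ge0$ on $[0,2\pi]$ with $w'<0$. The standard example is $w(\theta)=e^{-\theta/\kappa}$ with $\kappa=\Omega\tau$. Masuda and Kori used $\kappa=\pi/3$. We set $A^-=\epsilon$ and $A^+=a\epsilon$, where $a=1-\delta$ and $0<\delta<1$.

Each spike of the oscillator is paired with the nearest pacemaker spike on either side. Suppose that it occurs at pacemaker phase $\theta\in[0,2\pi)$, which we call its firing phase. Then $g$ increases by $\epsilon aw(\theta)$ at once and decreases by $\epsilon w(2\pi-\theta)$ at the next pacemaker spike. The total update is $\epsilon K(\theta)$, where

$$K(\theta)=aw(\theta)-w(2\pi-\theta),\qquad K'<0 .$$

At such a spike, $\psi=\theta$ modulo $2\pi$. No update is pending just after a pacemaker spike. We start trajectories at such a time and denote by $P_\epsilon$ the map that advances $(\psi,g)$ by one pacemaker period.

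Throughout, "small $\epsilon$" means below a positive bound that may depend on all the other parameters.

## 3 Analysis of Slow Plasticity

### 3.1 Firing Phases

Freeze $g<g_c$. Then $v$ has no zero, and $\int_0^{2\pi}d\psi/v=2\pi/(1-\rho)$, where

$$\rho(g)=1-\operatorname{sgn}(\Delta)\sqrt{g_c^2-g^2}$$

is the mean frequency of the oscillator. The function

$$h(\theta)=\frac{1-\rho}{2\pi\rho}\int_0^\theta\frac{1-v}{v}\,d\psi$$

is increasing and satisfies $h(\theta+2\pi)=h(\theta)+1$. Because $d\phi_1/d\psi=(1-v)/v$, the value $h(\psi)$ changes by $(1-\rho)/\rho$ between spikes. At the $n$-th spike $\psi=t_n-2\pi n$, so

$$h(t_{n+1})=h(t_n)+1/\rho .\tag{2}$$

If $\rho$ is irrational, the average of $K$ over spikes therefore converges, uniformly in the initial phase, to

$$M(g)=\int_0^{2\pi}K\,dh .$$

If $\rho=p/q$ in lowest terms, we denote the weight by $g_{p/q}$. Every frozen orbit is then periodic. Its $p$ firing phases are $\theta_k(x)=h^{-1}((x+k)/p)$, $0\le k<p$, for some $x\in[0,1)$. The update per period is $\epsilon F(x)$, where

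$$F(x)=F_{p/q}(x)=\sum_{k=0}^{p-1}K(\theta_k(x)).$$

This function is smooth on $[0,1]$, and

$$F'<0,\qquad \int_0^1F\,dx=pM,\qquad F(0)-F(1)=K(0)-K(2\pi).\tag{3}$$

The last quantity is the jump of the learning rule at coincidence. It does not shrink with $p$, which is why resonances of high order matter.

### 3.2 Drift of the Weight

Let $H(\theta,g)$ be continuous, with $\theta\in[0,2\pi]$. We call $H$ *negative along orbits* at $g$ if, for some $L$, its sum over any $L$ consecutive spikes of any frozen orbit is negative. The inequality is required for both assignments $\theta=0$ and $\theta=2\pi$ of each coincident spike.

Spike times depend continuously on the initial phases and on the function $g(t)$. By compactness, these sums stay below a negative constant while $g(t)$ remains in a neighborhood of $g$. In particular, the property is open in $g$.

Suppose that it holds throughout a compact interval $I$. Cover $I$ by finitely many such neighborhoods and take a common multiple of their values of $L$. In that many spikes the weight moves only by $O(\epsilon)$. Hence there are $c,C>0$ such that, for small $\epsilon$,

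$$\sum H\le C-cn\tag{4}$$

over any $n$ consecutive spikes during which $g(t)\in I$. Positivity along orbits is defined and used in the same way.

We call $g$ *depressing* if $K$ is negative along orbits at $g$, and *potentiating* if it is positive. Let $I\subset(0,g_{max}]$ be a compact interval of depressing weights. Only boundedly many updates are pending at any time, and clipping at $g_{max}$ can only lower $g$. By (4), a trajectory cannot stay in $I$ forever, and it cannot rise by more than $O(\epsilon)$ while it is there. The reversed statements hold for potentiating intervals in $(0,g_{max})$.

We will use three tests.

- If $g<g_c$ and $\rho$ is irrational, then $g$ is depressing when $M<0$ and potentiating when $M>0$.
- The weight $g_{p/q}$ is depressing when $F(0)<0$.
- If $g\ge g_c$, then $\psi$ spends a bounded time outside any neighborhood of the zeros of $v$. So $g$ is depressing when $K<0$ at these zeros and potentiating when $K>0$ there.

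### 3.3 Change of Area

Let $g$ range over a compact subset of $(0,g_c)$. The variable

$$z=\int_0^\psi\frac{d\psi'}{v(\psi')}-t$$

is constant between updates, so the frozen flow preserves the area $|dz\,dg|=d\psi\,dg/|v|$. An update $\epsilon k$ applied at phase difference $\psi$ displaces $(z,g)$ by $\epsilon k\,(Y(\psi),1)+O(\epsilon^2)$, where $Y(\psi)=\int_0^\psi\sin\psi'\,v^{-2}d\psi'$. The divergence of $k\,(Y,1)$ is

$$k\,\frac{\sin\psi}{v(\psi)^2}\,\partial_z\psi+\bigl(Y(\psi)\partial_z+\partial_g\bigr)k .$$

Consider a spike at firing phase $\theta$. Put $r=2\pi-\theta$, and let $\psi_\theta(t)$ be the frozen solution with $\psi_\theta(\theta)=\theta$. The definition of $z$ gives

$$\partial_z\theta=\frac{v(\theta)}{1-v(\theta)},\qquad \partial_g\theta=-Y(\theta)\,\partial_z\theta .\tag{5}$$

For LTP, $k=aw(\theta)$ and $\psi=\theta$. For LTD, $k=-w(r)$, $\psi=\psi_\theta(2\pi)$, and $\partial_z\psi=v(\psi)$. The two divergences add up to

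$$D(\theta,g)=\frac{aw(\theta)\sin\theta}{v(\theta)(1-v(\theta))}-w(r)\frac{\sin\psi_\theta(2\pi)}{v(\psi_\theta(2\pi))}+\frac{w'(r)v(\theta)}{1-v(\theta)}\int_\theta^{2\pi}\frac{\sin\psi_\theta}{v(\psi_\theta)}\,dt .\tag{6}$$

Thus $P_\epsilon$ is smooth off the curves that produce coincident spikes. Its Jacobian with respect to the above area satisfies, uniformly,

$$\ln\operatorname{Jac}P_\epsilon=\epsilon\sum D+O(\epsilon^2),\tag{7}$$

where the sum runs over the spikes of the oscillator in that period.

## 4 A Slow Pacemaker and One Oscillator

We assume $\omega>1$. Positive constants $c$ and $C$ now depend only on $w$ and on an upper bound for $\omega$. We set

$$w_0=\frac1{2\pi}\int_0^{2\pi}w\,d\theta,\qquad w_1=\frac1{2\pi}\int_0^{2\pi}w\sin\theta\,d\theta,\qquad \lambda=\frac{w(0)-w(2\pi)}{2w_1}.$$

All three are positive. We call a reduced fraction $p/q\in(1,\omega)$ *admissible* if $F_{p/q}(0)>0$.

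### 4.1 Final Weights

We first bound the mean update. In the present case

$$h'(\theta)=\frac{\sqrt{1-u^2}}{2\pi\rho}\left(g_c+\frac1{1+u\sin\theta}\right).\tag{8}$$

Write $K=K_1-\delta w$, where $K_1(\theta)=w(\theta)-w(2\pi-\theta)$. This function is odd about $\pi$ and has the sign of $\sin\theta$. Therefore

$$\int K_1\,dh=-\frac u\rho\int_0^{2\pi}K_1(\theta)\sin\theta\;\frac{\sqrt{1-u^2}\,d\theta}{2\pi(1-u^2\sin^2\theta)}\le-cu .$$

The inequality holds because the last factor is a probability measure with at least half of its mass on $|\sin\theta|\ge2^{-1/2}$. If $u\le1/2$, then $\int w\,dh\ge c$. Otherwise $\delta<2u$. In both cases

$$M\le-c(u+\delta).$$

The mean update is thus negative, as in the averaged theory. By (3), $F(1)<pM<0$ and $F(0)\le pM+C$, so

$$F(0)\ge0\quad\Longrightarrow\quad p\,(u+\delta)\le C.\tag{9}$$

In particular, only finitely many fractions have $F(0)\ge0$. All other positive weights are depressing. For $g<g_c$ this follows from the first two tests. For $g\ge g_c$, the zeros of $v$ lie in $(\pi,2\pi)$, where $K<0$.

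Remove from $[0,g_{max}]$ small neighborhoods of 0 and of the exceptional weights. Finitely many depressing intervals remain. A trajectory inside one of them that is more than $O(\epsilon)$ below its upper end must leave through the lower end, and it can never cross that interval again. The top interval can only be left downward. Hence the weight is eventually confined to within $O(\epsilon)$ of one of the removed neighborhoods.

We next construct the locked states. Let $p/q$ be admissible. Then $F$ has a unique zero $x_0\in(0,1)$. The corresponding frozen orbit has no coincident spikes, so $P_\epsilon^q$ is smooth in $(z,g,\epsilon)$ near it. After adding $2\pi(p-q)$ to the final $\psi$, this map reads

$$z\mapsto z+\Lambda(g)+O(\epsilon),\qquad g\mapsto g+\epsilon S(z,g)+O(\epsilon^2).\tag{10}$$

Here $S$ is the sum of $K$ over the $p$ spikes of the frozen orbit, and

$$\Lambda(g)=2\pi\left(q-\frac{p-q}{\rho(g)-1}\right).$$

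On the chosen orbit $\Lambda=S=0$. We have $\Lambda'<0$ because $\rho'<0$. We have $\partial_zS>0$ by (5), because $K'<0$ and $v<0$.

The implicit function theorem, applied to $\Lambda+O(\epsilon)=0$ and $S+O(\epsilon)=0$, gives a fixed point within $O(\epsilon)$ of the frozen orbit. The discriminant of its characteristic polynomial is $4\epsilon\Lambda'\partial_zS+O(\epsilon^2)<0$. The multipliers are therefore complex conjugate, and by (7) their squared modulus is

$$1+\epsilon\sum_{k}D(\theta_k(x_0),g_{p/q})+O(\epsilon^2).\tag{11}$$

It remains to find the sign of this sum. At $g=0$, equation (6) reduces to

$$\omega\Delta D=aw(\theta)\sin\theta+w(r)\sin r+\frac d{dr}\bigl[w(r)(\cos r-\cos\omega r)\bigr].$$

The mean of the right-hand side over $[0,2\pi]$ is

$$(1+a)w_1+\frac{w(2\pi)(1-\cos2\pi\omega)}{2\pi}\ge w_1 .$$

The product $\Delta D$ is smooth in $(\theta,u,\Delta,a)$ for $u\le1/2$, including at $\Delta=0$. By (8) and (9), $u\le C/p$ and $\theta_k=2\pi k/p+O(1/p)$. Comparing the sum with the integral, we obtain for large $p$

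$$\Delta\sum_kD\ge\frac{p\,w_1}{\omega}-C .\tag{12}$$

Since $\Delta<0$, the multipliers lie inside the unit circle once $p$ exceeds a constant. We have proved the following.

**Theorem 1.** *Let $\omega>1$ and $0<\delta<1$.*

*(a) Only finitely many reduced fractions $p/q\in(1,\omega)$ have $F_{p/q}(0)\ge0$. For each $\zeta>0$ and small $\epsilon$, the weight on every trajectory eventually stays within $\zeta$ of 0 or of one of the corresponding values*

$$g_{p/q}=\sqrt{(\omega-1)^2-(p/q-1)^2}.$$

*(b) There is $p_0$, depending only on $w$ and an upper bound for $\omega$, with the following property. For small $\epsilon$, each admissible $p/q$ with $p\ge p_0$ gives an exponentially stable periodic orbit. On this orbit the oscillator fires $p$ times per $q$ pacemaker spikes, and $g=g_{p/q}+O(\epsilon)$.*

Because $p>q>1/(\omega-1)$, the condition $p\ge p_0$ is automatic when the natural frequencies are sufficiently close. For a given fraction, it can be replaced by the negativity of the sum in (11).

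As a numerical illustration, which the proofs do not use, take the units and window of Masuda and Kori with $\Omega=9.1$ and $\omega=10.1$. For $p/q=11/10$, evaluation of the finite sums gives $F(0)\approx2.00a-1.70$, and $\Delta\sum D\approx2$ at their value $a=0.9$. Both conditions hold, and the stable weight is about $0.415$.

### 4.2 Number of Stable Weights

Fix $\omega$. Let $N(\delta)$ count the fractions in Theorem 1(b) and $\bar N(\delta)$ those in Theorem 1(a). In the limit of slow learning, the number of positive final weights lies between $N$ and $\bar N$.

Consider fractions with $p$ large and $pu$ bounded. Equation (8) gives $2\pi h'=1-(u/\omega)\sin\theta+O(u^2)$, so

$$M=-\delta w_0-(1+a)w_1u/\omega+O(u^2).$$

The trapezoidal rule for $K\circ h^{-1}$ gives $(F(0)+F(1))/2=pM+O(1/p)$. By (3), $F(0)-F(1)=2(1+a)w_1\lambda$. Since $p/\omega=q(1+O(u^2))$, it follows that

$$F(0)=(1+a)w_1(\lambda-qu)-p\,\delta w_0+O(1/p).\tag{13}$$

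The resonance condition $\rho=p/q$ reads

$$q^2\left(\omega-\frac pq\right)=\frac{(\omega-1)(qu)^2}{1+\sqrt{1-u^2}} .\tag{14}$$

Put $c_*=(\omega-1)\lambda^2/2$ and fix $\zeta\in(0,c_*)$. By (9), (13), and (14), there are $q_1$ and $c_1,C_1>0$, independent of $\delta$, such that the following two statements hold for $q\ge q_1$.

- If $F(0)\ge0$, then $q\le C_1/\delta$ and $q^2(\omega-p/q)<c_*+\zeta$.
- If $q\le c_1/\delta$ and $0<q^2(\omega-p/q)<c_*-\zeta$, then $F(0)>0$.

The locked states are thus the rational approximations of $\omega$ from below at the classical scale $q^{-2}$, with denominators up to order $1/\delta$.

For almost every $\omega$ and every $b>0$,

$$\#\left\{\frac pq\text{ reduced}:\ q\le X,\ 0<q^2\Bigl(\omega-\frac pq\Bigr)<b\right\}\sim\frac{6b}{\pi^2}\ln X\qquad(X\to\infty).\tag{15}$$

This is the coprime form of a counting theorem of Schmidt (1960). We recall how it follows by the method of Athreya et al. (2016). The region $\{0<\xi y<b,\ 1\le y<e\}$ has area $b$. By Siegel's formula, a Haar-random unimodular lattice has on average $6b/\pi^2$ primitive points in it. The map $\operatorname{diag}(e,e^{-1})$ is ergodic on the space of these lattices. By Birkhoff's theorem, almost every lattice has $(6b/\pi^2+o(1))\ln X$ primitive points with $0<\xi y<b$ and $1\le y\le X$. By monotonicity, this holds for all $b$ at once.

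Almost every lattice has the form

$$\Bigl\{\bigl(s(q\omega-p),\ [q+s'(q\omega-p)]/s\bigr):\ p,q\in\mathbb Z\Bigr\},$$

and Haar measure is equivalent to $ds\,ds'\,d\omega$. On the points being counted, the product of the coordinates is $q(q\omega-p)+o(1)$. Fubini's theorem and monotonicity in $b$ then give (15).

Applying (15) with $b=c_*\pm\zeta$ and letting $\zeta\to0$, we obtain the first part of the next theorem. The second part follows directly from the two statements above.

**Theorem 2.** *For almost every $\omega>1$,*

$$N(\delta)\sim\bar N(\delta)\sim\frac{3\lambda^2}{\pi^2}(\omega-1)\ln\frac1\delta\qquad(\delta\to0).$$

*For an arbitrary $\omega>1$, let $\ell$ be the lower limit of $q^2(\omega-p/q)$ over reduced fractions $p/q<\omega$ as $q\to\infty$. If $\ell<c_*$, then $N(\delta)\to\infty$. If $\ell>c_*$, then $\bar N(\delta)$ stays bounded.*

For the exponential window, $\lambda=\pi(1+\kappa^{-2})$, which gives (1). With $\kappa=\pi/3$, the coefficient of $\ln(1/\delta)$ is about $11(\omega-1)$.

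## 5 Two Oscillators

We now let the slow neuron receive a synapse of weight $\hat g\in[0,g_{max}]$ from the fast one:

$$\dot\phi_0=1+\hat g\sin(\phi_1-\phi_0),\qquad\dot\phi_1=\omega+g\sin(\phi_0-\phi_1).$$

The same spike pairs update $\hat g$, with the presynaptic and postsynaptic roles exchanged. The averaged theory predicts $g\to0$ from every initial state. We look instead for a locked state with $\hat g=\epsilon\gamma$ and $\gamma$ bounded. Such a small weight cannot be ignored, because the damping in (11) is also of order $\epsilon$.

Write $\eta=\omega-1$, assume that $\eta$ is small, and fix an admissible $p/q$. Constants in estimates involving $\eta$ depend only on $w$. From $1<p/q<\omega$ and (9),

$$1\le p-q\le\eta p,\qquad u,\delta\le C/p\le C\eta .\tag{16}$$

### 5.1 Return Map

Along a frozen orbit, each spike of oscillator 1 changes $\gamma$ by $-w(\theta)$ at once and by $aw(2\pi-\theta)$ at the next spike of oscillator 0. List the $2p$ updates of one period in temporal order as $k_j$, applied at phase differences $\psi_j$. Then

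$$\gamma_j=\max(0,\gamma_{j-1}+k_j)=\gamma_{j-1}+k_j+R_j,\tag{17}$$

where $R_j\ge0$ is the amount clipped. Because $F(x_0)=0$, on the orbit $x_0$ we have

$$\sum_jk_j=-\delta\sum_k\bigl[w(\theta_k)+w(2\pi-\theta_k)\bigr]<0 .$$

Hence (17) has a unique periodic solution. It is clipped at least once per period, and $\sum_jR_j\le C\delta p\le C$.

Each $k_j$ is strictly increasing in $x$ and nondecreasing in $a$, and $x_0$ is strictly increasing in $a$. A given sum of consecutive updates therefore vanishes for at most one $a$. We exclude these countably many values, over all fractions. The argument $\gamma_{j-1}+k_j$ is such a sum, so it is never zero. The pattern of clipping is then locally constant, and the return map is smooth in $(z,g,\gamma,\epsilon)$.

We use $\phi_0$ as time. Since $d\psi/d\phi_0=v-\epsilon\gamma(1-v)\sin\psi+O(\epsilon^2)$, the only first-order change in (10) is the addition of $\epsilon B$ to $z$, where

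$$B=-\int\gamma\,\frac{(1-v)\sin\psi}{v^2}\,d\psi$$

is taken along one period.

At $\epsilon=0$, clipping erases the initial $\gamma$, so the final $\gamma$ is a smooth function $\Gamma$ of the final $(z,g)$. In the coordinate $\gamma-\Gamma(z,g)$, the third component of the return map is $O(\epsilon)$. The implicit function theorem again gives a fixed point.

The third row and the third column of its Jacobian matrix are $O(\epsilon)$. One multiplier is therefore $O(\epsilon)$. The other two are the eigenvalues of a matrix that differs from the $(z,g)$ block by $O(\epsilon^2)$. They are still complex conjugate, with squared modulus

$$1+\epsilon\Bigl(\sum_kD+\partial_zB\Bigr)+O(\epsilon^2).\tag{18}$$

Here $B$ is evaluated at $g=g_{p/q}$, on the periodic solution of (17) for each $z$.

### 5.2 Effect of the Reverse Synapse

By (12) and (16), $\sum_kD\le-cp/\eta$. For stability at small $\eta$, it suffices to show that $|\partial_zB|\le Cp$.

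We have $-\eta^2(1-v)\sin\psi/v^2=-\omega\sin\psi+E(\psi)$ with $|E|\le Cu$. Summation by parts yields

$$\eta^2B=\int\gamma E\,d\psi+\omega\sum_jk_j(1-\cos\psi_j)+\omega\sum_jR_j(1-\cos\psi_j).\tag{19}$$

By section 3.3, $|\partial_z\psi_j|$ and $|\partial_zk_j|$ are at most $C\eta$. Each $\gamma_j$ is a sum of at most $2p$ updates, and the nonzero $-R_j$ are sums over disjoint blocks of updates. Hence

$$|\partial_z\gamma_j|\le C\eta p,\qquad\sum_j|\partial_zR_j|\le C\eta p .$$

We show that each term of (19) has $z$-derivative $O(\eta^2p)$.

*First term.* The range of $\psi$ has length $2\pi(p-q)$, and $\gamma$ has at most $2p$ jumps of bounded size. By (16), the derivative is at most

$$Cu\,[\eta p(p-q)+\eta p]\le C\eta^2p .$$

*Second term.* Grouping the two updates of each spike writes the sum as $\sum_kG(\theta_k)$. The function $G$ is within $O(\eta)$, in the $C^1$ norm, of

$$G_0(\theta)=[aw(2\pi-\theta)-w(\theta)](1-\cos\theta).$$

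Because $G_0$ vanishes at both endpoints and $\theta_k=2\pi k/p+O(1/p)$, we have $\sum_kG_0'(\theta_k)=O(1)$. Also, $\partial_z\theta_k=-(\eta/\omega)(1+O(u))$. The derivative is thus $\eta\,O(1+\eta p)=O(\eta^2p)$.

*Third term.* Suppose that clipping occurs at a spike with firing phase $\theta$. Follow the orbit until $\psi$ next reaches a multiple of $2\pi$, which takes less than one period. By (2) and (8), the firing phases descend from $\theta$ toward 0 in steps of $2\pi\eta(1+O(\eta))$. The updates of $\gamma$ on this stretch therefore add up to

$$-\frac1{2\pi\eta}\int_0^\theta K_1\,d\theta'+O(1).$$

Since $\gamma$ starts at zero and stays nonnegative, this sum is at least $-\sum_jR_j\ge-C$. Thus $\int_0^\theta K_1\le C\eta$. This integral is strictly concave in $\theta$ and vanishes at 0 and $2\pi$. So $\theta$ is within $C\eta$ of an endpoint, and $1-\cos\theta\le C\eta^2$. The derivative of the third term is at most $C\eta^3p+C\eta\le C\eta^2p$.

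The expression (18) is therefore less than one for small $\eta$ and small $\epsilon$.

**Theorem 3.** *There is $\eta_0>0$, depending only on $w$, such that the following holds for each $\omega\in(1,1+\eta_0)$ and all but countably many $\delta\in(0,1)$. For small $\epsilon$, every admissible $p/q$ gives an exponentially stable $p{:}q$ periodic orbit of the mutually coupled pair. On this orbit the slow-to-fast weight is $g_{p/q}+O(\epsilon)$ and the fast-to-slow weight is $O(\epsilon)$.*

By Theorem 2, the number of these states grows like $\ln(1/\delta)$ for almost every such $\omega$.

## 6 A Fast Pacemaker and One Oscillator

We return to a single synapse and assume

$$0<\Delta\le\tfrac19,\qquad0.9\le a<1,\qquad w(\theta)=e^{-\theta/\kappa}-e^{-6},\qquad\kappa=\pi/3 .\tag{20}$$

This range contains the values $\Delta=1/9.1$ and $a=0.9$ of Masuda and Kori. We have lowered their window by $e^{-6}$ so that $w(2\pi)=0$, which is needed in section 6.2.

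### 6.1 Expansion of Area

We show that $D$ is positive along orbits for every $g\in(0,g_c)$. Put

$$V(\psi)=1-u\sin\psi,\qquad Q(\psi)=\frac{\sin\psi}{V(\psi)},\qquad m=v(\theta),\qquad \xi=6-\theta/\kappa .$$

The solution $\psi_\theta$ increases and does not pass $2\pi$ before the next pacemaker spike. Let $Q^*$ be the maximum of $\max(Q,0)$ along this stretch. From (6),

$$(1-m)\Delta D\ge aw(\theta)Q(\theta)-e^{-\xi}(1-m+m\xi)Q^* .\tag{21}$$

For $\theta\le\pi$, we have $m\le1/9$ and $aw(\theta)\ge0.85e^{-\theta/\kappa}$. There are three cases.

- **$0\le\theta\le\pi/2$.** Because $|d\ln V/dt|\le1/9$, we have $Q^*\le e^{2\pi/9}/V(\theta)$. Hence
$$(1-m)V(\theta)\Delta D\ge0.85e^{-\theta/\kappa}\sin\theta-3.13e^{-\xi}.$$
The subtracted term is at most $0.035$. The first term is log-concave, so its minimum on an interval is at an endpoint. This gives $\Delta D\ge0.15$ on $[0.3,\pi/2]$ and $\Delta D\ge0$ on $[0.1,0.3]$. On $[0,0.1]$, dropping the first term gives $\Delta D\ge-0.011$.

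- **$\pi/2\le\theta\le\pi$.** Here $Q^*=Q(\theta)$, and the right-hand side of (21) is at least $Q(\theta)(0.85e^{\xi-6}-1.39e^{-\xi})$. This is nonnegative for $\theta\le0.9\pi$. On $[0.9\pi,\pi]$, we have $Q\le0.45$ and the second factor is at least $-0.027$, so $\Delta D\ge-0.014$.

- **$\pi\le\theta\le2\pi$.** Here $Q^*=0$, $V\ge1$, and $m\le2/9$. Therefore $\Delta D\ge-\frac97e^{-\theta/\kappa}|\sin\theta|\ge-0.022$.

We now count the spikes in one turn of $\psi$. Put $\nu=1/\Delta-1\ge8$ and $k=\lfloor\nu/5\rfloor\ge1$. On $[0.3,\pi/2]$, we have $d\phi_1/d\psi=1/v-1\ge\nu$. This arc is longer than $2\pi/5$, so it receives at least $k$ spikes.

Negative values of $D$ occur only on the arc $[0.9\pi,2\pi+0.1]$. We have $d\phi_1/d\psi\le\nu$ on $[\pi,2\pi]$. On the rest of this arc $V\ge0.69$, so $d\phi_1/d\psi\le1.51\nu$. Across the arc, $\phi_1/2\pi$ thus advances by at most $0.6\nu<3(k+1)$, and there are at most $3(k+1)\le6k$ spikes.

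Each turn contributes at least $0.15k-0.022\cdot6k>0$ to $\Delta\sum D$. This proves positivity along orbits.

### 6.2 Threshold for Frequency Synchrony

Let $I$ be a compact subinterval of $(0,g_c)$. For small $\epsilon$, the map $P_\epsilon$ is injective on states with $g\in I$. To see this, note that $\dot\phi_1<1$, so a period contains at most one spike of the oscillator.

Fix the final state $(\psi,g_f)$. Let $\mathcal T(g)$ be the time back to the preceding spike of the oscillator under the frozen weight $g$. Extend $w$ by zero beyond $2\pi$, and consider

$$r=\mathcal T\bigl(g_f+\epsilon w(r)\bigr).$$

If a spike occurred at $\theta$, then $r=2\pi-\theta$ is a solution. If none occurred, then $r=\mathcal T(g_f)>2\pi$ is a solution. The extended window is Lipschitz because $w(2\pi)=0$, so the solution is unique for small $\epsilon$. It determines the updates in that period and hence the initial state.

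Let $\Sigma$ be the set of initial states whose weight stays in $I$ forever. It has finite area, and $P_\epsilon$ maps it injectively into itself. By (4), (7), and section 6.1, there is $L$ such that, for small $\epsilon$, the Jacobian of $P_\epsilon^L$ exceeds $e^{\epsilon}$ almost everywhere on $\Sigma$. Therefore $\Sigma$ has measure zero.

It remains to decide in which direction the weight leaves. The sign of $M(g)$ is that of

$$\Phi(g)=\int_0^{2\pi}K(\theta)\,\frac{\omega+g\sin\theta}{\Delta-g\sin\theta}\,d\theta .$$

We have $\Phi(0)<0$, and $\Phi\to\infty$ as $g\to g_c$ because $K(\pi/2)>0$. Moreover, $\Phi'=\int K\sin\theta\,v^{-2}d\theta$ is positive. Indeed, the integrand is positive on $(\pi,2\pi)$. On $(0,\pi)$, we pair $\theta$ with $\pi-\theta$ and use

$$K(\theta)+K(\pi-\theta)\ge K(\pi/2)+K(\pi)>0.17 .$$

Thus $\Phi$ has a unique zero, which we call $g_{c\text{-}stdp}$.

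By section 3.2, depressing intervals are dense below $g_{c\text{-}stdp}$, and potentiating intervals are dense between $g_{c\text{-}stdp}$ and $g_c$. A neighborhood of $g_c$ is also potentiating, because at $g=g_c$ the only zero of $v$ is $\pi/2$.

Fix $\zeta>0$. A trajectory that falls below a fixed depressing interval in $(0,\zeta)$ stays below $\zeta$. A trajectory that comes sufficiently close to $g_c$, or exceeds it, eventually stays above $g_c$. In that case $\psi$ is bounded, because $v(0)>0>v(\pi/2)$. Every other trajectory stays in a fixed compact subinterval of $(0,g_c)$, so its initial state belongs to a null set. Finally, a depressing interval just below $g_{c\text{-}stdp}$ cannot be crossed upward, and a potentiating interval just above it cannot be crossed downward.

**Theorem 4.** *Assume (20), and fix $\zeta\in(0,g_{c\text{-}stdp})$. For small $\epsilon$ and almost every initial state, one of the following occurs.*

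*(i) The weight eventually stays above $g_c$, and the two neurons are in frequency synchrony.*

*(ii) The weight eventually stays below $\zeta$.*

*Up to a null set, (i) occurs if $g(0)>g_{c\text{-}stdp}+\zeta$, and (ii) occurs if $g(0)<g_{c\text{-}stdp}-\zeta$.*

## 7 Discussion

We have shown that a generic choice of natural frequencies does not remove resonance from a slow-to-fast synapse when LTP and LTD are nearly balanced. Along a $p{:}q$ orbit, the jump of the learning rule supplies an update of fixed size, while the mean depression accumulates in proportion to $q(u+\delta)$. A weight of order $1/q$ can therefore survive. It shifts the frequency by order $1/q^2$, which is the accuracy to which typical numbers are approximated by fractions. Rational natural ratios, which one would be tempted to avoid, have $\ell=\infty$ in Theorem 2. They support only boundedly many locked weights.

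The difference between slow and fast pacemakers comes from the factor $1/v$ in (6). An update from a close spike pair speeds up the postsynaptic oscillator, whether it is LTP or LTD. It increases $|v|$ for a slow pacemaker, which contracts area, and decreases $|v|$ for a fast one, which expands area. Under (20), the threshold picture of Masuda and Kori (2007) accordingly holds for the spike-based dynamics with no arithmetic condition on the natural frequencies.

The local structure of (10), a weakly damped pendulum at a resonance, is classical in averaging theory (Neishtadt, 2005). The ability of STDP to adjust a synapse so as to widen a locking range was shown by Zhigulin et al. (2003) and Nowotny et al. (2003). The present analysis identifies which resonances hold an additive synapse, counts them, and excludes other final weights for a slow pacemaker. The mechanism needs neither the pulse coupling of Ratas and Pyragas (2022) nor the noise that sustains coupling in the work of Lücken et al. (2016).

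The results have several limits. They concern two neurons and the pairing rule of section 2, and $\epsilon$ is taken small before $\delta$. The stability in Theorems 1 and 3 is local, with a contraction rate of order $\epsilon$. We have not estimated the basins of attraction. We expect them to shrink with $\epsilon$ and to be sensitive to noise, so pruning may still be the usual outcome from random initial states. Whether slow-to-fast synapses survive in the same way in large recurrent networks remains open.
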